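# Distilling Arbitrary Teachers via Curriculum Extraction

Claude

*Autonomous unpublished manuscript*

## Abstract

Curriculum extraction [GK25] trains a student on a random projection of a teacher's hidden layer before training it on the teacher's output. Its existing guarantee covers one task, sparse parity, and one specially trained teacher. We ask whether the hidden layer of *every* two-layer ReLU teacher can be used in this way, at a cost independent of the teacher's width.

We show that the answer depends on the input distribution. For Gaussian inputs, $O(\log(B/\epsilon))$ random projections suffice to distill any teacher of norm $B$ to loss $\epsilon$ in time $\mathrm{poly}(d,B,1/\epsilon)$. The width, weights and biases are arbitrary. For the Boolean hypercube, we construct teachers of norm $O(d^2)$ that compute any given parity, and whose projected hidden layers can be simulated *exactly* from their labels. Under the Learning with Errors assumption, the same construction defeats every polynomial-time student, however many projections it uses.

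## 1 Introduction

Knowledge distillation [HVD15] trains a small student to imitate a large teacher. Even when a good small student exists, finding it from the teacher's outputs can be as hard as learning from scratch. Panigrahi et al. [PLM+24] showed that intermediate checkpoints of the teacher can remove this difficulty, because they expose easy subtasks.

Gupta and Karmalkar [GK25] proposed taking these subtasks from the final teacher, by training the student on random projections of its hidden layers. They prove that this reduces the cost of learning a $k$-sparse parity from $d^{\Omega(k)}$ to $2^{O(k)}\mathrm{poly}(d)$, with only logarithmic dependence on the teacher's width. Their teacher's hidden layer comes from one gradient step at a prescribed initialization, and the proof uses an explicit description of its weights.

The method, however, is meant for released models whose training history is unknown. This leads to our question: *does the hidden layer of every teacher contain a curriculum that a much smaller student can extract?*

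### 1.1 Our Results

We measure a teacher by the product $B$ of the Euclidean norms of its two layers. Such a teacher can always be approximated to loss $\epsilon$ by a network of width $O(B^2/\epsilon)$ [Bar93]. The goal is to find a student in time polynomial in $d$, $B$ and $1/\epsilon$, however wide the teacher is.

**Gaussian Inputs.** Here the goal can always be met.

**Theorem 1.1 (Main, Informal).** *Every two-layer ReLU teacher of norm $B$ can be distilled to squared loss $\epsilon$ over $N(0,I_d)$, from its output and $O(\log(B/\epsilon))$ random projections of its hidden layer, in time $\mathrm{poly}(d,B,1/\epsilon)$.*

The projections are used one after another, and each doubles the degree of the student's features. Without them the task is hard, both for correlational queries [DKKZ20] and, with slight output noise, under lattice assumptions [LZZ24]. Our algorithm tolerates such noise.

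**Boolean Inputs.** On the hypercube, which is the setting of [GK25], the goal cannot always be met.

**Theorem 1.2 (Informal).** *Every parity on $\{\pm1\}^d$ is computed by a teacher of norm $O(d^2)$ whose random projections carry no information beyond its labels. Assuming Learning with Errors, no student distills all teachers of norm $O(d^2)$ and width $m$ in time $\mathrm{poly}(d)\,m^{0.49}$.*

We also determine the worst-case statistical query cost of extracting a $k$-sparse parity from a teacher of norm $B$. For $k^4\ll B\le d^2$ it is $B^{\Theta(k)}$, up to a factor of $d$.

## 2 Related Work

**Knowledge Distillation.** The closest work is [GK25], whose access model we adopt with Gaussian projections. Boix-Adserà [Boi24] distills networks into decision trees when the tree's intermediate computations are linearly represented. Daniely [Dan26] learns circuits of bounded fan-in from many random auxiliary labels per layer. Theorem 1.1 assumes nothing about what the teacher represents. Ma et al. [MCH+21] show empirically that a teacher's logits can be made unhelpful. Theorem 1.2 gives a provable counterpart for hidden layers.

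**Learning Two-Layer Networks.** Polynomial-time algorithms are known for nondegenerate hidden weights [GKLW19, BJW19, ATV21] and, recently, for positive output weights [DDWZ26, Zhe26]. Our teachers satisfy neither condition, and may have many more neurons than the student has examples. Hardness results based on periodic functions [SZB21, CGKM22, LZZ24] concern learners that see only outputs. We also use periodic targets, but must keep the secret hidden when the hidden layer is projected as well.

**Techniques.** Building subspaces of high-order tensors from lower-order ones is due to Liu and Li [LL22], and was developed in [DK24, Zhe26]. In place of the positivity used there, we use spectral averaging, a tool from the theory of random Schrödinger operators [Weg81, CH94]. Our features are discrete Wiener–Itô integrals, evaluated in the manner of path signatures [KO19]. Using consecutive Hermite coefficients to handle biases follows [ATV21]. Lemma D.1 is an exact analogue of the convolution theorem for discrete Gaussians [Pei10].

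## 3 Curriculum Extraction

Let $\sigma(t)=\max(0,t)$.

**Definition 3.1 (Bounded Teacher).** A teacher of width $m$ is a network $f_t(x)=a\cdot h(x)$ with hidden layer $h(x)=\sigma(Wx+b)\in\mathbb R^m$. It is *$B$-bounded* if $\|W\|_F^2+\|b\|^2\le1$ and $\|a\|\le B$.

Since $\sigma$ is homogeneous, the first condition only fixes the scale.

**Problem 3.2 (Curriculum Extraction).** A matrix $P\in\mathbb R^{n\times m}$ with independent $N(0,1)$ entries is drawn once. The student receives independent examples
$$(x,\;Ph(x),\;f_t(x)).$$
It knows $d$ and $B$, but sees neither $P$ nor the teacher's weights. It must output an efficiently computable $f_s$ with loss $\mathbb E_x(f_s(x)-f_t(x))^2\le\epsilon$.

We write $g_r$ for row $r$ of $P$ and call $y_r(x)=g_r\cdot h(x)$ the $r$-th projection. Running time includes reading the examples. Upper bounds count arithmetic operations, and the cryptographic lower bound is for ordinary finite-precision algorithms.

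## 4 Learning Every Teacher on Gaussian Inputs

### 4.1 Preliminaries

Let $x\sim N(0,I_d)$. The Hermite tensors of $F\in L^2$ are $T_k(F)=\mathbb E[F(x)\mathrm{He}_k(x)]/\sqrt{k!}\in(\mathbb R^d)^{\otimes k}$. They satisfy $\sum_k\|T_k(F)\|^2=\|F\|_2^2$.

Constant neurons affect only $T_0$. Write every other neuron as $h_j(x)=\alpha_j\sigma(w_j\cdot x+s_j)$ with $\|w_j\|=1$ and $\alpha_j>0$, so that $\sum_j\alpha_j^2\le1$. If $c_k(s)$ is the $k$-th normalized Hermite coefficient of $\sigma(\cdot+s)$, then
$$T_k(h_j)=\alpha_j\,c_k(s_j)\,w_j^{\otimes k}.\tag{1}$$
We write $\Pi_V$ for the orthogonal projector onto a subspace $V$, and $\Pi_V^\perp=I-\Pi_V$.

### 4.2 Theoretical Results

**Theorem 4.1 (Every Teacher Has a Curriculum).** *Let $B\ge1$ and $\epsilon,\delta\in(0,1)$. There is a student that uses*
$$n=\log_2\frac{B^2}{\epsilon\delta}+O(1)$$
*projections and $\mathrm{poly}(d,B,1/\epsilon,1/\delta)$ examples and time, and that reaches loss $\epsilon$ over $N(0,I_d)$ with probability $1-\delta$ for every $B$-bounded teacher of every width.*

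*This remains true if the teacher's outputs carry noise with conditional mean zero and $L^4$ norm at most $B$.*

The student has two stages. The first learns features from the projections alone, and these features work for all output layers $a$ simultaneously. The second fits a linear function of the features to $f_t$.

#### 4.2.1 Proof Overview

Take $B=1$. Degrees up to $K\approx1/\epsilon$ suffice, but the corresponding tensor spaces have dimension up to $d^K$. We replace each by a subspace $V_k$ of polynomial dimension. No such subspace can contain every $w_j^{\otimes k}$, as there are too many neurons. We ask only that the map $e_j\mapsto\alpha_jw_j^{\otimes k}$ be captured in *operator norm*. This notion behaves well under tensor products, so we can search for $V_k$ inside $V_{\lfloor k/2\rfloor}\otimes V_{\lceil k/2\rceil}$.

To reduce the dimension of that space, we view $T_{2k}(y_r)$ as the matrix
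$$\sum_jg_{rj}\,\alpha_j\,c_{2k}(s_j)\;w_j^{\otimes k}(w_j^{\otimes k})^\top$$
and keep its eigenvectors with large eigenvalues. There are few of these, since the Frobenius norm is bounded.

The coefficients have both signs, so important directions could cancel. However, moving $g_r$ along one particular line adds a multiple of the positive semidefinite matrix $\sum_j\alpha_j^2w_j^{\otimes k}(w_j^{\otimes k})^\top$. Spectral averaging along this line shows that cancellation is unlikely, with a bound that does not involve $m$.

This argument needs $g_r$ to be independent of the space being searched. Each doubling of the degree therefore uses a new projection, for a total of $\log_2K$.

## 5 Teachers Without a Curriculum on the Hypercube

### 5.1 Preliminaries

Now let $x$ be uniform on $\{\pm1\}^d$, and let $\chi_S(x)=\prod_{i\in S}x_i$. A *statistical query* with tolerance $\tau$ returns, to within $\tau$, the mean of a $[-1,1]$-valued function of $(x,Ph(x),f_t(x))$.

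**Assumption 5.1 (Learning with Errors).** Fix any constant $c\ge1$, and let $q$ be the least power of two that is at least $\lambda^c$. Let $s\in\mathbb Z_q^\lambda$ be uniform. Consider samples $(v,\ v\cdot s/q+e\bmod1)$, with $v$ uniform in $\mathbb Z_q^\lambda$ and $e\sim N(0,\lambda/q^2)$. No $\mathrm{poly}(\lambda)$-time algorithm distinguishes these from uniform samples with constant advantage.

This standard assumption is supported by reductions from worst-case lattice problems [Reg09, PRS17].

### 5.2 Theoretical Results

**Theorem 5.2 (Projections Can Be Simulated from Labels).** *For each $d$ there are random functions $G_0,G_1:\{\pm1\}^d\to\mathbb R$ with the following property. For every $S\subseteq[d]$, some $O(d^2)$-bounded teacher of width $2^{O(d)}$ computes $\chi_S$ exactly, and each of its projections has, as a random function, the same law as*
$$x\mapsto G_0(x)+\chi_S(x)\,G_1(x).$$

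The law of $(G_0,G_1)$ does not depend on $S$. A student that sees only $(x,\chi_S(x))$ can therefore generate any number of projections by itself.

**Corollary 5.3 (Cost of Sparse Parity).** *Let $Ck^4\le B\le d^2$ for a large constant $C$. Consider students that reach loss $1/2$ with probability $2/3$ for every $B$-bounded teacher computing a $k$-sparse parity.*

1. *With any number of projections, $Q$ statistical queries of tolerance $\tau$ suffice only if $Q/\tau^2\ge B^{\Omega(k)}$.*
2. *With one projection, $d+B^{O(k)}$ queries of tolerance $B^{-O(1)}$ suffice.*

The next result applies to all efficient algorithms and uses teachers of polynomial width.

**Theorem 5.4 (Extraction Is Hard on the Hypercube).** *Under Assumption 5.1, there is a constant $C$ such that the following holds for every $c<1/2$. No student running in time $\mathrm{poly}(d)\,m^c$ reaches loss $1/4$ with probability $2/3$ for every $Cd^2$-bounded teacher of width $m$. Each such student already fails at some width $m=\mathrm{poly}(d)$.*

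No noise is added to the projections or the outputs in this theorem.

#### 5.2.1 Proof Overview

The law of a Gaussian projection is determined by the kernel $h(x)\cdot h(x')$, which involves only two inputs at a time. We place the secret in the fractional parts of the weights and randomize their integer parts. On the hypercube, a suitable periodic function of the pre-activation ignores the integer parts, so the output layer can still use the secret.

We draw the weights from a density whose Fourier transform has small support. A sum of such weights has a law that depends only on the *total* of their fractional parts. Consequently the kernel at $(x,x')$ depends on the secret only through one phase for $x$ and one for $x'$. For parities, these phases are the labels. For general secrets, Learning with Errors samples supply them accurately enough.

### 5.3 Discussion

The two distributions differ for a geometric reason. With Gaussian inputs, two neurons interact at degree $k$ through $(w_i\cdot w_j)^k$, so neurons that cooperate at high degree are also aligned at low degree. On the hypercube, nearly orthogonal neurons can cooperate at one high frequency.

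Our results have two main limitations. The student in Theorem 4.1 is an arithmetic circuit trained by a spectral method, and we do not show that gradient descent on a ReLU student matches it. Also, our hard teachers are constructed rather than trained, and their individual weights reveal the secret. They show that guarantees for dense random projections on the hypercube, such as that of [GK25], must use more about the teacher than a polynomial norm bound.

## A Organization

Appendix B collects the tools we need. Appendix C proves Theorem 4.1. Appendix D constructs the hypercube teachers and proves Theorem 5.2, Corollary 5.3 and Theorem 5.4.

## B Preliminaries

### B.1 Properties of the ReLU Function

**Lemma B.1.** *For all $s\in\mathbb R$ and $k\ge1$:*

1. $\sum_{i>k}c_i(s)^2\le1/k$.
2. $\sum_{i\ge2}c_i(s)^2\le e^{-s^2/2}$.
3. $c_{2k}(s)^2+c_{2k+1}(s)^2\ge e^{-s^2}/\big(51k^3(1+|s|)\big)$, *and* $c_{2k+1}(0)=0$.

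*Proof.* Let $Z\sim N(0,1)$. Item 1 follows from $\sum_i i\,c_i(s)^2=\mathbb E\,\sigma'(Z+s)^2\le1$.

For item 2, $\sigma(Z+s)$ and $\sigma(-Z-s)$ differ by an affine function. Hence the sum is at most $\mathbb E\,\sigma(Z-|s|)^2\le e^{-s^2/2}$.

For item 3, put $\mathrm{he}_i=\mathrm{He}_i/\sqrt{i!}$. Integrating by parts twice gives
$$c_i(s)=\frac{e^{-s^2/2}\,\mathrm{he}_{i-2}(-s)}{\sqrt{2\pi i(i-1)}}\qquad(i\ge2),$$
which vanishes when $s=0$ and $i$ is odd. The three-term recurrence gives, by induction on $l$, the Christoffel–Darboux identity
$$\sum_{i\le l}\mathrm{he}_i(t)^2=(l+1)\big(\mathrm{he}_l(t)^2+\mathrm{he}_{l+1}(t)^2\big)-t\sqrt{l+1}\,\mathrm{he}_l(t)\,\mathrm{he}_{l+1}(t).$$
The left side is at least $1$, so $\mathrm{he}_l(t)^2+\mathrm{he}_{l+1}(t)^2\ge1/((l+1)(1+|t|))$. Take $l=2k-2$ and use $2\pi(2k-1)(2k)(2k+1)\le51k^3$. ∎

### B.2 Matrix Facts

**Lemma B.2 (Spectral Averaging, cf. [CH94]).** *Let $H_t=H_0+tAA^\top$, with $H_0$ real symmetric and $A$ real. If $t$ is random with density at most $1/\gamma$, then for every $\tau>0$,*
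$$\mathbb E\big[\tau^2A^\top(H_t^2+\tau^2)^{-1}A\big]\preceq\frac{\pi\tau}{\gamma}I.$$

*Proof.* Restricting to $(\ker A)^\perp$, we may assume $A$ is injective. Let $G(t)=A^\top(H_t-i\tau)^{-1}A$. Its imaginary part $(G-G^*)/2i$ equals $\tau A^\top(H_t^2+\tau^2)^{-1}A\succ0$. In particular, all eigenvalues of $G(0)$ lie in the open upper half-plane.

The resolvent identity gives $G(0)-G(t)=tG(0)G(t)$, so $G(t)=(G(0)^{-1}+t)^{-1}$. This function of $t$ has no poles in the closed lower half-plane and equals $I/t+O(|t|^{-2})$ at infinity. Deforming $[-R,R]$ to the lower semicircle shows that $\int_{-R}^RG(t)\,dt\to i\pi I$. Taking imaginary parts,
$$\int_{\mathbb R}\tau A^\top(H_t^2+\tau^2)^{-1}A\,dt=\pi I.$$
The integrand is positive semidefinite, so the density bound gives the claim. ∎

**Lemma B.3 (Thresholding).** *Let $H,\widehat H$ be symmetric with $\|\widehat H-H\|\le\tau$. Let $V$ be spanned by the eigenvectors of $\widehat H$ whose eigenvalues exceed $2\tau$ in absolute value. Then*
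$$\dim V\le\|H\|_F^2/\tau^2\qquad\text{and}\qquad\Pi_V^\perp\preceq16\tau^2(H^2+\tau^2)^{-1}.$$

*Proof.* By Weyl's inequality, $H$ has at least $\dim V$ singular values above $\tau$. Next, $\|\Pi_V^\perp(H-i\tau)\|\le4\tau$, so $(H+i\tau)\Pi_V^\perp(H-i\tau)\preceq16\tau^2I$. Multiply by $(H+i\tau)^{-1}$ on the left and $(H-i\tau)^{-1}$ on the right. ∎

### B.3 Features of High Degree

Fix an integer $L$. Draw independent $\zeta_1,\dots,\zeta_L\sim N(0,I_d)$ with average $\bar\zeta$, and put $z_t=x/\sqrt L+\zeta_t-\bar\zeta$. The $z_t$ are independent standard Gaussians, and $x=\sum_tz_t/\sqrt L$. Define $Z_0=1$ and, for $1\le k\le L$,
$$Z_k=\binom Lk^{-1/2}\sum_{t_1<\dots<t_k}z_{t_1}\otimes\dots\otimes z_{t_k}.$$
A *circuit* for a tensor builds it from vectors in $\mathbb R^d$ by linear combinations and tensor products, reusing intermediate results.

**Lemma B.4.** *Let $U,U'$ be tensors of orders $k,k'\le L$, not necessarily symmetric.*

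1. *$\mathbb E[\langle U,Z_k\rangle\langle U',Z_{k'}\rangle]$ equals $\langle U,U'\rangle$ if $k=k'$, and $0$ otherwise.*
2. *$\mathbb E[F(x)Z_k]=\rho_kT_k(F)$ for $F\in L^2$, where $\rho_k^2=\prod_{i<k}(1-i/L)\ge1-k^2/L$.*
3. *Given a circuit of size $s$ for $U$, we can compute $\langle U,Z_k\rangle$ in time $\mathrm{poly}(s,d,L)$.*
4. *Suppose also that $\|U\|\le1$, and that we have examples $(x,Y)$ with $\mathbb E[Y\mid x]=F(x)$ and $\|Y\|_4\le M$. Then $\rho_k\langle T_k(F),U\rangle$ can be estimated to within $\eta$, with probability $1-\delta$, in time $\mathrm{poly}(s,d,L,M,1/\eta,1/\delta)$.*

*Proof.* (1) For two different increasing tuples, some $z_t$ occurs in exactly one of them, so the cross term has mean zero. Each matching pair of tuples contributes $\langle U,U'\rangle$.

(2) For polynomial $F$, Gaussian integration by parts gives
$$\mathbb E[F(x)\,z_{t_1}\otimes\dots\otimes z_{t_k}]=L^{-k/2}\,\mathbb E\nabla^kF=L^{-k/2}\sqrt{k!}\,T_k(F).$$
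Sum over tuples, and extend to $L^2$ by density.

(3) Map $v\in\mathbb R^d$ to the strictly upper triangular matrix, indexed by $\{0,\dots,L\}$, whose $(t',t)$ entry is $v\cdot z_t$ for $t'<t$. Evaluate the circuit with matrix products in place of tensor products. Row $0$ of the result sums to $\binom Lk^{1/2}\langle U,Z_k\rangle$.

(4) Clip $Y$ to $[-R,R]$ with $R=2M^2/\eta$. This changes $Y$ by at most $Y^2/R$, which has $L^2$ norm at most $\eta/2$. By item 1, the clipped label times $\langle U,Z_k\rangle$ has bias at most $\eta/2$ and variance at most $R^2$. Average over examples, with fresh $\zeta$ each time, and apply Chebyshev's inequality. ∎

## C Student Training

Dividing the outputs by $B$, we assume $\|a\|\le1$. For $\epsilon,\delta\le1/2$, we show that the algorithm below reaches loss $14\epsilon/\delta$ with probability $1-7\delta$. Theorem 4.1 follows on replacing $(\epsilon,\delta)$ by $(\epsilon\delta/(98B^2),\ \delta/7)$.

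**Notation.** Set
$$K=\lceil1/\epsilon\rceil,\qquad n=\lceil\log_2K\rceil,\qquad L=\lceil(2K+1)^2/\epsilon\rceil,\qquad s_*=\sqrt{2\ln(1/\epsilon)},$$
$$\gamma_0=\frac{\epsilon}{\sqrt{51K^3(1+s_*)}},\qquad\gamma=\frac{\gamma_0\epsilon\delta}{K},\qquad\tau=\frac{\gamma\delta\epsilon^2}{16\pi K^3},\qquad D=\Big\lceil\frac1{\delta\tau^2}\Big\rceil.$$
Then $\rho_k^2\ge1-\epsilon\ge1/2$ for all $k\le2K+1$.

The student draws $\xi=(\xi_0,\xi')\sim N(0,I_{1+d})$ once. For $2\le k\le K$, let $r=\lceil\log_2k\rceil$ and define an operator $M_k$ on $(\mathbb R^d)^{\otimes k}$ by
$$\langle U,M_kU'\rangle=\xi_0\langle T_{2k}(y_r),U\otimes U'\rangle+\langle T_{2k+1}(y_r),U\otimes U'\otimes\xi'\rangle.$$
By (1),
$$M_k=\sum_jg_{rj}\,\alpha_j\,\beta_{jk}\;w_j^{\otimes k}(w_j^{\otimes k})^\top,\qquad\beta_{jk}=\xi_0c_{2k}(s_j)+(\xi'\cdot w_j)\,c_{2k+1}(s_j).\tag{2}$$

**Algorithm 1 (2-stage training for the student).**

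*Feature training.* Let $V_0=\mathbb R$ and $V_1=\mathbb R^d$. For $k=2,\dots,K$:

1. Let $E_k=V_{\lfloor k/2\rfloor}\otimes V_{\lceil k/2\rceil}$, and let $H_k=\Pi_{E_k}M_k\Pi_{E_k}$, viewed as an operator on $E_k$.
2. From fresh examples of $y_r$, compute a symmetric estimate $\widehat H_k$ with target accuracy $\|\widehat H_k-H_k\|\le\tau$.
3. Let $V_k$ be spanned by the eigenvectors of $\widehat H_k$ whose eigenvalues exceed $2\tau$ in absolute value, keeping at most $D$ of them.

*Outer layer training.*

4. The features are $\langle U,Z_k\rangle$, for $k\le K$ and $U$ in an orthonormal basis of $V_k$. Estimate their correlations with $f_t$, with total squared error at most $\epsilon$.
5. Output the linear combination of the features with these coefficients, with one fresh draw of $\zeta$ fixed inside it.

### C.1 Running Time and Estimation

Each basis vector of $V_k$ is stored by its coordinates in the product basis of $E_k$, and $\dim E_k\le\max(d,D)^2$. Thus every tensor used has a circuit of polynomial size.

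Minkowski's inequality gives
$$(\mathbb E\|h(x)\|^4)^{1/2}\le\sum_j\|h_j\|_4^2\le\sqrt3\,(\|W\|_F^2+\|b\|^2)\le\sqrt3.$$
Hence $\|f_t\|_2\le1$, $\|f_t\|_4^4\le3$ and $\mathbb E_P\|y_r\|_4^4\le9$, where the first bound uses $\mathbb E\|h(x)\|^2\le1$. By (2) and Lemma B.1,
$$\sum_k\mathbb E\|M_k\|_F^2=\sum_j\alpha_j^2\sum_k\big(c_{2k}(s_j)^2+c_{2k+1}(s_j)^2\big)\le1.$$
So with probability $1-3\delta$,
$$\|\xi\|^2\le\frac{d+1}\delta,\qquad\max_r\|y_r\|_4^4\le\frac{9n}\delta,\qquad\max_k\|M_k\|_F^2\le\frac1\delta.$$

Given these bounds, Lemma B.4 lets us meet all the target accuracies in polynomial time, with probability $1-\delta$. For $\widehat H_k$, it suffices to estimate each entry to within $\tau/\dim E_k$.

Let $\mathcal E$ be the event that the three bounds hold and all estimates are accurate. It has probability at least $1-4\delta$. On $\mathcal E$, Lemma B.3 shows that the cap $D$ in step 3 never discards anything.

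### C.2 First Stage Analysis of the Student

Let $J_0=\{j:|s_j|\le s_*\}$ and
$$J=\{j\in J_0:|\beta_{jk}|\ge\gamma\text{ for all }2\le k\le K\}.$$
For $j\in J_0$, Lemma B.1 shows that $\beta_{jk}$ is a centered Gaussian with standard deviation at least $\gamma_0$. Thus $\Pr[j\notin J]\le K\gamma/\gamma_0=\epsilon\delta$. By Markov's inequality, with probability $1-\delta$,
$$\sum_{j\in J_0\setminus J}\alpha_j^2\le\epsilon.\tag{3}$$

Define $A_k:\mathbb R^J\to(\mathbb R^d)^{\otimes k}$ by $A_ke_j=\alpha_jw_j^{\otimes k}$. Let $\ell_k=\|\Pi_{V_k}^\perp A_k\|$, in operator norm.

**Lemma C.1 (The Features Capture the Layer).** *Outside an event of probability $\delta$, the event $\mathcal E$ implies $\ell_k^2\le\epsilon$ for all $1\le k\le K$.*

*Proof.* **Loss from one thresholding step.** Fix $k\ge2$ and $r=\lceil\log_2k\rceil$. Condition on $\xi$, on $g_1,\dots,g_{r-1}$, and on the inputs and auxiliary randomness used to build $V_i$ for $i\le2^{r-1}$. Since $\lceil k/2\rceil\le2^{r-1}$, this fixes $J$, $E_k$ and $A:=\Pi_{E_k}A_k$. The vector $g_r$ is still standard Gaussian.

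We may assume $J\ne\emptyset$. Define $u\in\mathbb R^m$ by $u_j=\alpha_j/\beta_{jk}$ for $j\in J$, and $u_j=0$ otherwise. Then $\|u\|\le1/\gamma$. Write $g_r=g^\perp+tu$ with $g^\perp\perp u$. The variable $t\sim N(0,\|u\|^{-2})$ is independent of $g^\perp$ and has density at most $1/\gamma$. By (2),
$$H_k=H^0+tAA^\top,$$
where $H^0$ does not depend on $t$.

Define
$$R_k=16\tau^2A^\top(H_k^2+\tau^2)^{-1}A,\qquad X_k=\operatorname{tr}(R_kA^\top A)\ge0.$$
Since $\operatorname{tr}(A^\top A)\le1$, Lemma B.2 gives $\mathbb EX_k\le16\pi\tau/\gamma$. Remove the conditioning and apply Markov's inequality. With probability $1-\delta$,
$$\sum_kX_k\le\frac{16\pi K\tau}{\gamma\delta}=\frac{\epsilon^2}{K^2}.$$

Let $Q_k=A^\top(\Pi_{E_k}-\Pi_{V_k})A$. Always $0\preceq Q_k\preceq A^\top A$. On $\mathcal E$, Lemma B.3 also gives $Q_k\preceq R_k$. Therefore
$$\|Q_k\|^2\le\operatorname{tr}(Q_k^2)\le\operatorname{tr}(Q_kA^\top A)\le X_k,$$
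and so $\|Q_k\|\le\epsilon/K$.

**Accumulation of losses.** Let $i=\lfloor k/2\rfloor$ and $i'=k-i$. We have
$$\Pi_{E_k}^\perp\preceq\Pi_{V_i}^\perp\otimes I+I\otimes\Pi_{V_{i'}}^\perp.$$
The matrix $A_k^\top(\Pi_{V_i}^\perp\otimes I)A_k$ is the entrywise product of $A_i^\top\Pi_{V_i}^\perp A_i\preceq\ell_i^2I$ with $\big((w_j\cdot w_l)^{i'}\big)_{j,l}$. The latter matrix is positive semidefinite with unit diagonal. By the Schur product theorem, the entrywise product is at most $\ell_i^2I$. The second term is bounded in the same way. Hence
$$\ell_k^2\le\ell_i^2+\ell_{i'}^2+\|Q_k\|.$$
As $\ell_1=0$, induction gives $\ell_k^2\le(k-1)\epsilon/K$. ∎

### C.3 Second Stage Analysis of the Student

*Proof of Theorem 4.1.* With probability $1-6\delta$, we have $\mathcal E$, (3) and the conclusion of Lemma C.1. Define a seminorm by
$$\mathcal N(F)^2=\sum_{k=2}^K\|\Pi_{V_k}^\perp T_k(F)\|^2+\sum_{k>K}\|T_k(F)\|^2.$$

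Lemma B.1 gives $\mathcal N(h_j)\le\alpha_je^{-s_j^2/4}$. Since $\sum_j|a_j|\alpha_j\le1$, the neurons outside $J_0$ contribute at most $\sqrt\epsilon$ to $\mathcal N(f_t)$. By (3) and Cauchy–Schwarz, so do those in $J_0\setminus J$.

For $f_J=\sum_{j\in J}a_jh_j$ we have $T_k(f_J)=A_k\,(a_jc_k(s_j))_{j\in J}$. Lemmas C.1 and B.1 give
$$\mathcal N(f_J)^2\le\epsilon\sum_ja_j^2\sum_{k\ge2}c_k(s_j)^2+\frac1K\Big(\sum_j|a_j|\alpha_j\Big)^2\le2\epsilon.$$
Thus $\mathcal N(f_t)^2\le(2+\sqrt2)^2\epsilon\le12\epsilon$, simultaneously for all $\|a\|\le1$.

By Lemma B.4, the features are orthonormal as functions of $(x,\zeta)$, and
$$\mathbb E_{x,\zeta}(f_t-f_s)^2\le\|f_t\|_2^2-\sum_{k\le K}\rho_k^2\|\Pi_{V_k}T_k(f_t)\|^2+\epsilon\le\mathcal N(f_t)^2+2\epsilon\le14\epsilon.$$
By Markov's inequality, the fixed draw of $\zeta$ gives loss at most $14\epsilon/\delta$ with probability $1-\delta$. ∎

## D Teacher Construction

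### D.1 Hiding the Secret in the Weights

Let $p$ be the probability density proportional to $(\sin(s/2)/s)^6$. It is even, its Fourier transform is supported in $[-3,3]$, and both $p$ and $p'$ are $O((1+|s|)^{-6})$. Let $p_\ell$ be its $\ell$-fold convolution. For $\alpha\in\mathbb R$, let $\mathcal D_{\ell,\alpha}$ be the measure on $\alpha+\mathbb Z$ that gives mass $p_\ell(s)$ to the point $s$.

**Lemma D.1.** *Each $\mathcal D_{\ell,\alpha}$ is a probability distribution, and $\mathcal D_{1,\alpha}*\mathcal D_{\ell,\alpha'}=\mathcal D_{\ell+1,\alpha+\alpha'}$.*

*Proof.* Suppose $F$ is continuous, is $O(s^{-2})$, and has Fourier transform supported in $[-6,6]$. Since $6<2\pi$, Poisson summation gives $\sum_{s\in\alpha+\mathbb Z}F(s)=\int F$. Taking $F=p$ shows that $\mathcal D_{1,\alpha}$ has mass one. Taking $F(s)=p(s)p_\ell(t-s)$ gives the convolution identity. The mass of $\mathcal D_{\ell,\alpha}$ follows by induction. ∎

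The fourth moment of $\mathcal D_{1,\alpha}$ is at most $C_0^2$, for a constant $C_0$ independent of $\alpha$.

For a secret $\theta\in\mathbb R^d$, define the *phase* and the target
$$\varphi(x)=\sum_{i=1}^d\theta_i\frac{1-x_i}2\bmod1,\qquad f_\theta(x)=\Lambda(2\varphi(x)),$$
where $\Lambda(t)=1-2\operatorname{dist}(t,2\mathbb Z)$. The triangle wave $\Lambda$ is even and satisfies $\Lambda(t+1)=-\Lambda(t)$. For $\theta=\frac12\mathbf 1_S$ we get $f_\theta=\chi_S$.

Put $\theta_0=-\sum_{i\ge1}\theta_i$ and $x_0=1$. Let $\mu_\theta$ be the law of $w=(w_0,\dots,w_d)$ with independent coordinates $w_i\sim\mathcal D_{1,\theta_i}$. Write $u_w(x)=\sum_{i=0}^dw_ix_i$, and let $R=\lceil20\sqrt{C_0}(d+1)\rceil$.

Call a distribution $\nu$ *admissible* if it has finite support contained in that of $\mu_\theta$, and $\mathbb E_\nu\|w\|^2\le100C_0(d+1)$. Its hidden layer $h^\nu$ has the neurons
$$h^\nu_{w,b}(x)=\sqrt{\frac{\nu(w)}{2R+3}}\;\sigma(u_w(x)+b),\qquad w\in\operatorname{supp}\nu,\quad b\in\mathbb Z,\quad|b|\le R+1.$$

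**Lemma D.2.** *For admissible $\nu$, the weights and biases of $h^\nu$ have total squared norm $O(d^2)$. Moreover $f_\theta=a\cdot h^\nu$ on $\{\pm1\}^d$ for some $a$ with $\|a\|=O(d)$.*

*Proof.* The squared norm is at most $\mathbb E_\nu\|w\|^2+(R+1)^2$. By Cauchy–Schwarz, $\mathbb E_\nu\|w\|_1\le R/2$. So the set $\Omega=\{w:\|w\|_1\le R\}$ has $\nu(\Omega)\ge1/2$.

Take the function equal to $\Lambda$ on $[-R,R]$, zero outside $[-R-1,R+1]$, and linear in between. It can be written as $\sum_{|b|\le R+1}e_b\,\sigma(t+b)$ with $|e_b|\le4$.

The number $u_w(\mathbf 1)$ is an integer, and $u_w(x)\equiv u_w(\mathbf 1)-2\varphi(x)\pmod2$. Hence $\Lambda(u_w(x))=(-1)^{u_w(\mathbf 1)}f_\theta(x)$. For $w\in\Omega$ we also have $|u_w(x)|\le R$. We may therefore take
$$a_{w,b}=\mathbf 1[w\in\Omega]\,(-1)^{u_w(\mathbf 1)}\,e_b\,\frac{\sqrt{(2R+3)\,\nu(w)}}{\nu(\Omega)},$$
which has $\|a\|^2\le32(2R+3)^2$. ∎

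Rescaling the layers by a fixed multiple of $d$ makes this teacher $O(d^2)$-bounded. The factor does not depend on $\theta$ or $\nu$, so we suppress it.

The kernel of $h^\nu$ is
$$\Gamma_\nu(x,x')=\mathbb E_{w\sim\nu}\,\mathbb E_b\big[\sigma(u_w(x)+b)\,\sigma(u_w(x')+b)\big],$$
with $b$ uniform on its range. Write $\Gamma_\theta$ for the same expression with $\mu_\theta$ in place of $\nu$.

**Lemma D.3 (The Kernel Sees Only the Phases).** *There are functions $\kappa_0,\dots,\kappa_d$ on $(\mathbb R/\mathbb Z)^2$, independent of $\theta$, such that for $x,x'$ at Hamming distance $\ell$,*
$$\Gamma_\theta(x,x')=\kappa_\ell\big(-\varphi(x)-\varphi(x'),\ \varphi(x')-\varphi(x)\big).$$
*They are $O(d^2)$-Lipschitz, and can be estimated to any inverse-polynomial accuracy in polynomial time.*

*Proof.* Let $Y$ be the sum of $w_ix_i$ over the coordinates where $x$ and $x'$ agree, including $i=0$. Let $Y'$ be the sum over the others. These variables are independent, and $(u_w(x),u_w(x'))=(Y+Y',\,Y-Y')$.

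As $p$ is even, $w_ix_i\sim\mathcal D_{1,\theta_ix_i}$. Lemma D.1 gives $Y\sim\mathcal D_{d+1-\ell,\alpha}$ and $Y'\sim\mathcal D_{\ell,\alpha'}$, where, modulo $1$,
$$\alpha=\sum_{i=0}^d\theta_i\frac{x_i+x_i'}2=-\varphi(x)-\varphi(x'),\qquad\alpha'=\sum_{i=0}^d\theta_i\frac{x_i-x_i'}2=\varphi(x')-\varphi(x).$$
When $\ell=0$, we have $Y'=0$ instead. Define $\kappa_\ell(\alpha,\alpha')=\mathbb E[\sigma(Y+Y'+b)\,\sigma(Y-Y'+b)]$ under these laws.

By Lemma D.1, we can sample $Y$ as one draw from $\mathcal D_{1,\alpha}$ plus $d-\ell$ draws from $\mathcal D_{1,0}$, and similarly for $Y'$. The variable being averaged has second moment $O(d^4)$, so sampling estimates $\kappa_\ell$.

The same representation gives
$$\kappa_\ell(\alpha,\alpha')=\sum_{j,j'\in\mathbb Z}p(\alpha+j)\,p(\alpha'+j')\,\Psi(\alpha+j,\alpha'+j'),$$
where $\Psi(s,s')$ is the expectation conditioned on the two special draws. The function $\Psi$ is locally Lipschitz, and both it and its gradient are $O(d^2+s^2+s'^2)$. Termwise differentiation, with the decay of $p$ and $p'$, gives the Lipschitz bound. For $\ell=0$, omit the second variable. ∎

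### D.2 Parities

*Proof of Theorem 5.2.* Let $\theta=\frac12\mathbf 1_S$. By Carathéodory's theorem, the mean of an integrable random vector in $\mathbb R^D$ is a convex combination of at most $D+1$ of its values. Apply this to $\|w\|^2$ together with the $4^d$ integrands of the kernel. We obtain an admissible $\nu$ with at most $4^d+2$ atoms and $\Gamma_\nu=\Gamma_\theta$. Lemma D.2 gives the teacher. Its projections are independent centered Gaussian processes with covariance $\Gamma_\theta$.

Both arguments of $\kappa_\ell$ in Lemma D.3 equal $0$ if $\chi_S(x)=\chi_S(x')$, and both equal $1/2$ otherwise. Writing $v=x\odot x'$ for the coordinatewise product, we get
$$\Gamma_\theta(x,x')=F_0(v)+\chi_S(v)F_1(v),$$
where $F_0$ and $F_1$ do not depend on $S$. This kernel is positive semidefinite, so its Fourier coefficients satisfy
$$\widehat F_0(T)+\widehat F_1(T\triangle S)\ge0\qquad\text{for all }S,T\subseteq[d].$$

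Let $c=\min_T\widehat F_1(T)$. Since $S$ is arbitrary, $\widehat F_0(T)+c\ge0$ for every $T$. Let $G_0$ and $G_1$ have independent centered Gaussian Fourier coefficients, with variances $\widehat F_0(T)+c$ and $\widehat F_1(T)-c$ respectively. Then $G_0+\chi_SG_1$ has independent Gaussian coefficients with variances $\widehat F_0(T)+\widehat F_1(T\triangle S)$. Its covariance is therefore $\Gamma_\theta$. ∎

*Proof of Corollary 5.3.* **Lower bound.** Apply Theorem 5.2 to the first $r=\Theta(\sqrt B)\le d$ coordinates, with $r$ chosen so that the teachers are $B$-bounded. Let $S$ be a uniform $k$-subset of $[r]$. Fix the student's coins and one copy of $(G_0,G_1)$ per projection. Every query then has the form $\psi_0(x)+\chi_S(x)\psi_1(x)$, with $|\psi_1|\le1$ and $\psi_0,\psi_1$ independent of $S$.

We now argue as in [BFJ+94]. Answer each query with $\mathbb E\psi_0$. By Parseval, all these answers are valid for all but $Q/\tau^2$ sets $S$. If the resulting hypothesis has loss at most $1/2$, then after clipping to $[-1,1]$ it has correlation at least $1/4$ with $\chi_S$. This holds for at most $16$ sets. Hence $Q/\tau^2+16\ge\frac23\binom rk$, and $\binom rk\ge(r/k)^k=B^{\Omega(k)}$.

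**Upper bound.** We use the degree-one correlations, as in [GK25]. Let $v_i=\mathbb E[h(x)x_i]$, so that $\sum_i\|v_i\|^2\le\mathbb E\|h\|^2\le1$. Let $D_ih$ be half the difference between $h$ at $x_i=1$ and at $x_i=-1$.

The coordinate $D_ih_j$ has mean $v_{ij}$. It has the sign of $W_{ji}$ and magnitude at most $|W_{ji}|$. Thus
$$\mathbb E\|D_ih\|^2\le\sum_j|W_{ji}||v_{ij}|\le\|v_i\|.$$
For $i\in S$ we have $1=|D_if_t|\le B\|D_ih\|$, so $\|v_i\|\ge B^{-2}$.

Put $t_i=\mathbb E[y_1(x)x_i]=g_1\cdot v_i$. The bound $\mathbb E_P\|y_1\|_4^4\le9$ holds on the cube as well. So with probability at least $0.85$,
$$\min_{i\in S}|t_i|\ge\frac1{20kB^2},\qquad\sum_it_i^2\le20,\qquad\|y_1\|_4^4\le180.$$
After clipping $y_1$, we can estimate every $t_i$ to within $1/(80kB^2)$ using $d$ queries of tolerance $B^{-O(1)}$. The coordinates whose estimates exceed $1/(40kB^2)$ in absolute value include $S$, and there are $O(k^2B^4)$ of them. Testing each $k$-subset against the label takes $B^{O(k)}$ queries. ∎

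### D.3 Hardness for All Efficient Students

For $\theta\in\mathbb R^d$ and an integer $M$, draw a teacher with two blocks:

- The first block is $h^\nu$, where $\nu$ is the empirical distribution of $M$ draws from $\mu_\theta$, with repeated draws kept as separate neurons. Its output is $f_\theta$, which Lemma D.2 realizes whenever $\nu$ is admissible.
- The second block has neurons $h'_j(x)=\sigma(v_j\cdot x)/\sqrt M$ for $j\le M$, with independent $v_j\sim N(0,I_d/d)$ and output weights $a'_j\sim N(0,1/M)$.

The width is $m=(2R+4)M$, and we set $f_t=f_\theta+a'\cdot h'$. By Markov's inequality, with probability at least $0.96$, the distribution $\nu$ is admissible and
$$\frac1M\sum_j\|v_j\|^2\le100,\qquad\|a'\|^2\le100,\qquad\|f_t-f_\theta\|_2^2\le\frac{100}M.\tag{4}$$
In that case the teacher is $Cd^2$-bounded after a fixed rescaling.

**Lemma D.4 (Simulation from Noisy Phases).** *Let $n,N,M$ be polynomial in $d$, with $M\ge nN^2d^7$. Suppose we are given $N$ uniform inputs $x^{(i)}$ and numbers $\tilde\varphi_i$ within $1/M$ of $\varphi(x^{(i)})$ modulo $1$. In polynomial time, without knowing $\theta$, we can generate the $n$ projections and the outputs of this random teacher on these inputs, up to total variation distance $o(1)$.*

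*Proof.* View all kernels as $N\times N$ matrices on the given inputs, and let $\Gamma'$ be the kernel of the second block. Given the inputs and the hidden weights, the projections are $n$ independent draws from $N(0,\Gamma_\nu+\Gamma')$. The output vector is an independent draw from $N(f_\theta,\Gamma'/M)$.

The simulator draws the $v_j$ itself. Using Lemma D.3 at the noisy phases, it computes a symmetric $\widetilde\Gamma$ with $\|\widetilde\Gamma-\Gamma_\theta\|_F=O(Nd^2/M)$, with probability $1-o(1)$. It samples the projections from $N(0,\widetilde\Gamma+\Gamma')$. It samples the outputs from $N(\tilde f,\Gamma'/M)$, where $\tilde f_i=\Lambda(2\tilde\varphi_i)$.

**Conditioning.** With probability $1-o(1)$, we have $|x^{(i)}\cdot x^{(l)}|\le d/2$ for all $i\ne l$. The Hermite expansion gives
$$\mathbb E\,\Gamma'_{il}=\sum_kc_k(0)^2\,(x^{(i)}\cdot x^{(l)}/d)^k,$$
and each term is a positive semidefinite matrix. Take the least even $k\ge\log_2(2N)$. By diagonal dominance, that term is at least $\frac12c_k(0)^2I$. By Lemma B.1, this is at least $(2/d)I$ for large $d$. Since $\mathbb E\|\Gamma'-\mathbb E\Gamma'\|_F^2=O(N^2/M)$, we get $\Gamma'\succeq I/d$ with probability $1-o(1)$.

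**Projections.** The second-moment bound in Lemma D.3 gives $\mathbb E\|\Gamma_\nu-\Gamma_\theta\|_F=O(Nd^2/\sqrt M)$. Hence $d\sqrt n\,\|\widetilde\Gamma-\Gamma_\nu\|_F=o(1)$ with probability $1-o(1)$. In particular, $\widetilde\Gamma+\Gamma'$ is positive definite.

Centered Gaussians with covariances $\Sigma,\Sigma'\succ0$ are within total variation distance $\frac32\|\Sigma^{-1/2}\Sigma'\Sigma^{-1/2}-I\|_F$ [DMR18]. For the $n$ projections together, this is at most $\frac32d\sqrt n\,\|\widetilde\Gamma-\Gamma_\nu\|_F=o(1)$.

**Outputs.** The two means differ by at most $4\sqrt N/M$, and the common covariance is at least $I/(dM)$. The total variation distance is therefore $O(\sqrt{Nd/M})=o(1)$. ∎

*Proof of Theorem 5.4.* Suppose a student succeeds in time $T=\mathrm{poly}(d)\,m^c$. It uses $n\ge1$ projections and at most $N=\lfloor T/n\rfloor$ examples, so $nN^2\le T^2$. Since $m=O(dM)$ and $c<1/2$, a sufficiently large polynomial $M=d^{C_1}$ satisfies $M\ge T^2d^7$.

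Use Assumption 5.1 with $q\ge\lambda^{2C_1+1}$, and set $d=\lambda\log_2q\le\lambda^2$. As in [BLMR13], expand each sample vector $v$ into its binary digits $z\in\{0,1\}^d$, and put $x=\mathbf 1-2z$. Then $x$ is uniform. For the secret $\theta_{(i,j)}=2^js_i/q$, its phase is $\varphi(x)=v\cdot s/q\bmod1$. With probability $1-o(1)$, every sample we use has error at most $\lambda/q\le1/M$.

The distinguisher treats the second component of each sample as a noisy phase $\tilde\varphi$. It runs the simulator of Lemma D.4 and then the student, answering "uniform" if either fails to finish. It clips $f_s$ to $[-1,1]$ and estimates $\mathbb E(f_s(x)-\Lambda(2\tilde\varphi))^2$ on fresh samples.

For Learning with Errors samples, (4) and Lemma D.4 show that this quantity is at most $1/4+o(1)$ with probability at least $0.96\cdot\frac23-o(1)$. For uniform samples, $\Lambda(2\tilde\varphi)$ is uniform on $[-1,1]$ and independent of $x$, so the quantity is at least $1/3$. The distinguisher therefore has constant advantage, contradicting Assumption 5.1. ∎
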